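\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\act}{\operatorname{act}}
\newcommand{\BL}{\mathsf{L}}
\newcommand{\BR}{\mathsf{R}}
\newcommand{\BT}{\mathsf{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\inc}{\mathrel{{+}{=}}}

\title{Tight Bounds for Subtraction-Free\\ Accumulation of Dense Hessian Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Hessian of a composite function can be accumulated from the derivatives of its layers in many ways, of which bracketings are a small part. We study the minimal number of multiplications over all subtraction-free programs, for dense elemental derivatives with independent entries. For every order $d\ge2$ and all layer widths, an explicit formula gives this number up to a factor that depends on $d$ only. A schedule attaining the formula is found in linear time.

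For Hessians the schedule is optimal within a factor of $2+O(1/m)$, where $m$ is the smallest width. The factor is $1+O(1/m)$ if the narrowest layer is the input, the output, or at most half as wide as every other layer. These two bounds hold for arbitrary widths if elemental Hessians are treated as unsymmetric arrays. They hold for symmetric Hessians if the widths are first nonincreasing and then nondecreasing. In particular, a chain of $q$ functions of width $N$ with symmetric Hessians requires $(\frac{11}{6}+O(1/N))(q-1)N^4$ multiplications. In the worst case the best bracketing loses a factor of $\Theta((N/m)^{1/3})$, where $N$ is the largest width.
\end{abstract}

\section{Motivation and Introduction} \label{sec:1}

Let
\begin{equation} \label{chain}
F=F_q\circ F_{q-1}\circ\cdots\circ F_1,\qquad q\ge2,
\end{equation}
be a composition of smooth {\em elemental functions} $F_j:\R^{n_{j-1}}\to\R^{n_j}$, whose derivatives at the point of evaluation are given. We call $n_i$ the {\em width} of layer $i$. Following Naumann and Burela \cite{NB}, we write $F_{[i,k)}\equiv F_i\circ\cdots\circ F_{k+1}$. The Hessian of $F$ is
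\begin{equation} \label{hess}
F''=\sum_{j=1}^q F'_{[q,j)}\cdot F''_j\cdot F'_{[j-1,0)}\otimes F'_{[j-1,0)}\;,
\end{equation}
where
$$
[B\cdot H\cdot A\otimes A]_{\delta i l}\equiv\sum_{\gamma,a,b}B_{\delta\gamma}H_{\gamma ab}A_{ai}A_{bl}\;.
$$

The {\sc Hessian Accumulation} problem of \cite{NB} asks for the cheapest evaluation of Equation~(\ref{hess}). Its hardness is derived there from algebraic dependences among the given entries. For independent entries the best bracketing of Equation~(\ref{chain}) is proposed as a heuristic. This leaves open what the Hessian actually costs and how much the heuristic loses. We address both questions in the following setting.

\begin{defn}[{\sc Dense Accumulation}]
Let widths $n_0,\ldots,n_q$ and an order $d\ge2$ be given. Regard the entries of the elemental derivatives of orders $1,\ldots,d$ as indeterminates. A {\em program} is a sequence of scalar additions and multiplications that computes all entries of $F^{(d)}$ from these indeterminates and from nonnegative constants. Its {\em cost} is the number of multiplications with two nonconstant operands. Determine the minimal cost $\opt_d$.
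\end{defn}

Programs may share arbitrary intermediate results and need not operate on whole tensors. They include bracketings, the tangent and adjoint modes of Algorithmic Differentiation (AD) with unit seeds \cite{GW}, and edge pushing \cite{GM}.

We use two conventions. In the {\em symmetric} convention, entries that differ by a permutation of the input indices are the same indeterminate. In the {\em plain} convention, used for $d=2$ only, all $n_jn_{j-1}^2$ entries of $F''_j$ are distinct, and $F''$ is defined by Equation~(\ref{hess}). The operation counts in \cite{NB} are those of the plain convention.

Let $m$ and $N$ be the smallest and the largest width. Fix a layer $p$ with $n_p=m$, taking $p\in\{0,q\}$ if possible, and set
$$
m'\equiv\min_{i\ne p}n_i,\qquad \mu_i\equiv\min_{k<i}n_k,\qquad \lambda_i\equiv\min_{l>i}n_l,\qquad \mu_0\equiv\lambda_q\equiv\infty\;.
$$
Constants hidden in $O$ and $\Theta$ depend on $d$ at most. In particular, they do not depend on $q$.

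\begin{theorem} \label{t:all}
For every $d\ge2$ and all widths, $\opt_d=\Theta(\Phi_d)$, where
$$
\Phi_d\equiv\sum_{j=1}^q n_jn_{j-1}^d\min(\lambda_j,\mu_{j-1})
+\sum_{i=1}^{q-1}\lambda_in_i\mu_i(n_i+\mu_i)^{d-1}+m\,n_qn_0^d\;.
$$
A schedule of cost $O(\Phi_d)$ can be found with $O(q)$ operations on the widths.
\end{theorem}

For Hessians we obtain leading constants. The schedule consists of tensor products whose prices are listed in Section~\ref{sec:2}. Let $S$ be the sum of these prices, and let
$$
\theta\equiv\begin{cases}1&\text{if }p\in\{0,q\},\\ \max(1,2m/m')&\text{otherwise.}\end{cases}
$$
Thus $\theta\le2$ always, and $\theta=1$ if the narrowest layer is at an end of the chain or at most half as wide as all others.

\begin{theorem} \label{t:sharp}
Assume either the plain convention, or the symmetric convention with $n_0\ge\cdots\ge n_p\le\cdots\le n_q$. Then
$$
(1-O(1/m))\,\frac S\theta\;\le\;\opt_2\;\le\;(1+O(1/m))\,S\;,
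$$
and the schedule achieves the upper bound.
\end{theorem}

\begin{theorem} \label{t:gap}
The best bracketing, with each Jacobian of a subchain computed once, costs $O((N/m)^{1/3}\opt_2)$. For all positive integers $m$ and $a$ there is a chain with $q=3$ and $N=a^3m$ on which every bracketing costs $\Omega(a\cdot\opt_2)$.
\end{theorem}

The proofs of the lower bounds are in the appendix. The main step toward Theorem~\ref{t:sharp} is a direct sum theorem (Theorem~\ref{t:sum}), which limits the work that any program can share among the products of the schedule.

\paragraph*{Example} Let $(n_0,n_1,n_2,n_3)=(10,100,1000,1)$ in the plain convention. There are two bracketings.
\begin{itemize}
\item $(F_3\circ F_2)\circ F_1$ costs $120{,}220{,}000$. It contracts $F''_3$ with $100$ directions where $10$ suffice.
\item $F_3\circ(F_2\circ F_1)$ costs $131{,}200{,}000$. It transforms $1000$ slices of $F''_2$ where one suffices.
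\end{itemize}
Both losses are avoided by
$$
F''=F''_3\cdot F'_{[2,0)}\otimes F'_{[2,0)}+(F'_3\cdot F''_2)\cdot F'_1\otimes F'_1+F'_{[3,1)}\cdot F''_1\;,
$$
which costs $21{,}320{,}000$. This is the usual combination of tangents and adjoints for a scalar function. It uses the overlapping subchains $F_{[2,0)}$ and $F_{[3,1)}$, which no bracketing contains together.

\medskip
For Jacobian chains, the best bracketing is found by dynamic programming \cite{God}. Fanning out from the narrowest layer is within a factor of two of it \cite{Cha,LKB}. Narrow layers are also exploited by interface contraction in AD \cite{HBSC}. Our schedule builds on these ideas. Hardness results for dependent entries appear in \cite{N08,NB,N21}, and \cite{NL} gives a recent account of nested AD modes. Matrix multiplication is reduced to the computation of a Hessian diagonal in \cite{MSS}. Counting monomials in subtraction-free computations goes back to Schnorr \cite{Sch} and to Jerrum and Snir \cite{JS}, who treat iterated products of square matrices. We know of no earlier matching bounds for second or higher derivatives of chains with arbitrary widths.

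Section~\ref{sec:2} describes the schedule and derives Theorem~\ref{t:sharp} from the direct sum theorem. Section~\ref{sec:3} contains case studies. Higher derivatives and programs with subtraction are treated in Section~\ref{sec:4}, and Section~\ref{sec:5} lists what remains open. The lower bounds for chains and the bound on bracketing are proved in Section~\ref{a1}. Single tensor products are analyzed in Section~\ref{a2}.

\section{The Schedule} \label{sec:2}

Let $\kappa(i)$ be the largest $k<i$ with $n_k=\mu_i$, and let $\nu(i)$ be the smallest $l>i$ with $n_l=\lambda_i$. Two scans of the widths yield all these numbers. The schedule collects the terms of Equation~(\ref{hess}) in tensors $G_i$, which are zero initially.

\begin{enumerate}
\item {\em Downward sweep.} For $j=p,\ldots,1$ let $i=j-1$, $B=F'_{[p,j)}$ and, if $i>0$, $A=F'_{[i,\kappa(i))}$.
\begin{itemize}
\item If $n_i>\mu_i$, then $G_{\kappa(i)}\inc B\cdot F''_j\cdot A\otimes A$.
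\item Otherwise $G_i\inc B\cdot F''_j$, followed by $G_{\kappa(i)}\inc G_i\cdot A\otimes A$ if $i>0$.
\end{itemize}
\item {\em Upward sweep.} For $j=p+1,\ldots,q$ let $A=F'_{[j-1,p)}$ and, if $j<q$, $B=F'_{[\nu(j),j)}$.
\begin{itemize}
\item If $n_j>\lambda_j$, then $G_{\nu(j)}\inc B\cdot F''_j\cdot A\otimes A$.
\item Otherwise $G_j\inc F''_j\cdot A\otimes A$, followed by $G_{\nu(j)}\inc B\cdot G_j$ if $j<q$.
\end{itemize}
\item {\em Junction.} Return $G_0$ if $p=q$ and $G_q$ if $p=0$. Otherwise return
$$F'_{[q,p)}\cdot G_0+G_q\cdot F'_{[p,0)}\otimes F'_{[p,0)}\;.$$
\end{enumerate}
The factor $B$ in step $j=p$ and the factor $A$ in step $j=p+1$ are identities and are omitted.

Every $k=\kappa(i)$ satisfies $n_k\le\mu_k$. If $k>0$, whatever is added to $G_k$ is therefore passed on in step $k+1$. The right factors met on the way from $F''_j$ to $G_0$ multiply to $F'_{[j-1,0)}$. Hence $G_0=F''_{[p,0)}$ at the end, and likewise $G_q=F''_{[q,p)}$. The junction is the chain rule for $F_{[q,p)}\circ F_{[p,0)}$.

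\paragraph*{Jacobians} Put $h_j\equiv n_jn_{j-1}^2$. The required Jacobians are elemental or result from the following recurrences.
\begin{equation} \label{jac}
\begin{array}{lll}
F'_{[p,j-1)}=F'_{[p,j)}\cdot F'_j & j<p, & \\[2pt]
F'_{[j,\kappa(j))}=F'_j\cdot F'_{[j-1,\kappa(j-1))} & j<p, & n_{j-1}>\mu_{j-1},\\[2pt]
F'_{[j,p)}=F'_j\cdot F'_{[j-1,p)} & j>p+1, & \\[2pt]
F'_{[\nu(j-1),j-1)}=F'_{[\nu(j),j)}\cdot F'_j & j>p+1, & n_j>\lambda_j.
\end{array}
\end{equation}
Each of the first three products costs at most $h_j$. The last one costs $\lambda_jn_jn_{j-1}$. This is at most $h_j$ if $\lambda_j\le n_{j-1}$. Otherwise it is at most $\lambda_j^2n_j\le h_{j+1}$. The total cost $J$ of the Jacobians thus satisfies
\begin{equation} \label{J}
J\le3\sum_{j\notin\{p,p+1\}}h_j\;.
\end{equation}

\paragraph*{Blocks} The other multiplications belong to at most $2q$ tensor products, called {\em blocks}. For $H\in\R^{x\times n\times n}$, $B\in\R^{y\times x}$ and $A\in\R^{n\times k}$ there are three kinds, with the following {\em prices}.
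\begin{center}
\begin{tabular}{|llll|}
\hline
block & result & plain price & symmetric price\\ \hline
$\BL(x,y;n)$ & $B\cdot H$ & $xyn^2$ & $xyn(n+1)/2$\\
$\BR(x;n,k)$ & $H\cdot A\otimes A$ & $xnk(n+k)$ & $x\,\sigma(n,k)$\\
$\BT(x,y;n,k)$ & $B\cdot H\cdot A\otimes A$ & $\tau(x,y;n,k)$ & not defined\\ \hline
\end{tabular}
\end{center}
Here $\tau$ is the cost of the best order of the three contractions,
$$
\tau\equiv\min\bigl(xyn^2+ynk(n+k),\;xn^2k+xynk+ynk^2,\;xnk(n+k)+xyk^2\bigr),
$$
and
$$
\sigma(n,k)\equiv\sigma(k,n)\equiv\tfrac12n^2k+nk^2-\tfrac16k^3\qquad\text{for }n\ge k\;.
$$
Inspection of the four cases shows that every block of step $j$ is one of
\begin{equation} \label{sizes}
\BL(n_j,\lambda_j;\mu_j),\qquad \BR(\lambda_{j-1};n_{j-1},\mu_{j-1}),\qquad \BT(n_j,\lambda_j;n_{j-1},\mu_{j-1})\;.
\end{equation}
A step with two blocks has one $\BL$ and one $\BR$. For $0<p<q$ the junction consists of $\BL(m,n_q;n_0)$ and $\BR(n_q;m,n_0)$.

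Call a multiplication of two nonconstant operands {\em active} if one of them depends on a derivative of order at least two. Let $\act(F'')$ be the least number of active multiplications in a program for $F''$. For a block $\B$ with indeterminate $H,A,B$, define $\act(\B)$ in the same way, regarding $H$ as a Hessian.

\begin{theorem} \label{t:sum}
In both conventions and for all widths with $m'\ge5$,
$$
\act(F'')\;\le\;\sum_{\B}\act(\B)\;\le\;(\theta+O(1/m'))\act(F'')\;,
$$
where $\B$ ranges over the blocks of the schedule.
\end{theorem}

\begin{lemma} \label{l:blocks}
For a block $\B$ of kind $\BL$, both $\act(\B)$ and the minimal cost of $\B$ equal its price. They equal $(1\pm O(1/\min(n,k)))$ times its price if $\B$ is of kind $\BR$, or if it is of kind $\BT$ in the plain convention with $x,y\ge2$.
\end{lemma}

See Sections~\ref{a:sum} and~\ref{a2} for the proofs.

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
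If $n_0\ge\cdots\ge n_p\le\cdots\le n_q$, then no block of kind $\BT$ occurs. So all prices are defined. All dimensions of all blocks are at least $m$. The lower bound is vacuous for $m<5$, and otherwise follows from $\opt_2\ge\act(F'')$, Theorem~\ref{t:sum} and Lemma~\ref{l:blocks}. For $j\notin\{p,p+1\}$ the block that reads $F''_j$ has price at least $mh_j/2$. Equation~(\ref{J}) gives $J\le6S/m$, and the upper bound follows.
\end{proof}

\section{Case Studies} \label{sec:3}

Consider first the widths $(2,5,1,3,2)$ used for illustration in \cite{NB}. Here $p=2$. The sweeps have the blocks $\BR(1;5,2)$, $\BL(5,1;2)$, $\BL(3,2;1)$ and $\BR(2;3,1)$. The junction has $\BL(1,2;2)$ and $\BR(2;1,2)$. In the plain convention $S=70+20+6+24+8+12=140$ and $J=16$. The total of $156$ agrees with the best bracketing.

For constant width the optimum is determined asymptotically, also if the output is scalar.

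\begin{corollary} \label{c:const}
Let $n_0=\cdots=n_{q-1}=N$ and $n_q\le N$. Then
$$
\opt_2=(c\pm O(1/N))\,(q-1)\,n_qN^3\;,
$$
with $c=3$ in the plain convention and $c=11/6$ in the symmetric convention.
\end{corollary}
\begin{proof}
Take $p=q$, so that $\theta=1$ and $m'=N$. The schedule has $q-1$ blocks $\BL(N,n_q;N)$ and $q-1$ blocks $\BR(n_q;N,N)$. Only the first recurrence in Equation~(\ref{jac}) is used, so $J\le(q-1)n_qN^2$. Apply Theorem~\ref{t:sum} and Lemma~\ref{l:blocks} with $\sigma(N,N)=\frac43N^3$.
\end{proof}

In the plain convention, bracketing from the left is thus asymptotically optimal for these chains. Symmetry of the Hessians saves a factor of $18/11$ in the limit, and no subtraction-free program saves more.

Finally, let the widths be $(am,a^2m,a^3m,m)$. Then $\Phi_2=\Theta(a^7m^4)$. A bracketing joins $F_{[i,j)}$ and $F_{[j,k)}$ at a cost of
\begin{equation} \label{join}
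\Theta\bigl(n_in_jn_k(n_j+n_k)\bigr)
\end{equation}
in either convention. Its first join has $(i,j,k)=(3,2,1)$ or $(2,1,0)$, and both cost $\Theta(a^8m^4)$. With Theorem~\ref{t:all} this proves the second part of Theorem~\ref{t:gap}.

\section{Further Results} \label{sec:4}

\paragraph*{Higher derivatives} We prove the upper bound in Theorem~\ref{t:all}. Identify each function $f$ with its Taylor polynomial of degree $d$ without constant term, and let $\hat f$ be its nonlinear part. All compositions are truncated at degree $d$. From $\widehat{g\circ f}=g'\cdot\hat f+\hat g\circ f$ we get
$$
\hat F_{[i,k)}=\sum_{j=k+1}^iF'_{[i,j)}\cdot\hat F_j\circ F_{[j-1,k)}\;.
$$
Multiplication from the left and composition from the right are linear operations on $\hat F_j$, and they commute. The schedule therefore computes $\hat F$ if we replace $F''_j$ by $\hat F_j$, and every right factor $F'_{[i,k)}\otimes F'_{[i,k)}$ by composition with $F_{[i,k)}$. The outer polynomials have no linear terms, so $F_{[i,k)}$ is needed up to degree $d-1$ only.

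Composing a map $\R^n\to\R^x$ with a map $\R^k\to\R^n$ up to degree $e\le d$ costs
$$
O\bigl(xnk(n+k)^{e-1}\bigr)
$$
without subtraction. Indeed, a term of Fa\`a di Bruno's formula contracts an outer derivative of order $r$ with inner derivatives of orders $s_1,\ldots,s_r\ge1$, where $s_1+\cdots+s_r\le e$. Contraction number $t$ costs $x\,n^{r-t+1}k^{s_1+\cdots+s_t}$. Both exponents are positive, and their sum is at most $e+1$.

In the second and third line of Equation~(\ref{jac}) we now compose up to degree $d-1$, at a cost of $O(n_jn_{j-1}^d)$ each. The other two lines are unchanged. In the downward sweep we apply the left factor first. It costs $O(mn_jn_{j-1}^d)$. The subsequent composition costs $O(mn_i\mu_i(n_i+\mu_i)^{d-1})$ with $i=j-1$. In the upward sweep we compose first, at a cost of $O(mn_jn_{j-1}^d)$. The left factor then costs $O(\lambda_jn_jm^d)$. The junction uses the polynomial $F_{[p,0)}$, which has linear part $F'_{[p,0)}$ and nonlinear part $G_0$. It costs $O(mn_qn_0^d)$. The sum of all these costs is $O(\Phi_d)$, and so is the number of additions.

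\paragraph*{Subtraction} Fast matrix multiplication undercuts our lower bounds. For chains of bounded length, the decomposition into blocks nevertheless remains optimal up to a constant factor.

\begin{corollary}
Let $C(\cdot)$ be the minimal total number of additions, subtractions and multiplications, with arbitrary real constants allowed. In both conventions
$$
\max_\B C(\B)\le C(F'')=O\Bigl(\sum_\B C(\B)\Bigr)\;.
$$
The schedule with optimal programs for its blocks is optimal within a factor of $O(q)$ in this model.
\end{corollary}
\begin{proof}
The probes of Section~\ref{a:sum} obtain each block from $F''$ by substituting zeros and ones, which gives the first inequality. A program for $\B$ reads all entries of $H$ and produces all distinct entries of the result. So the increments of the $G_i$ and, by Equation~(\ref{J}), the Jacobians take $O(\sum_\B C(\B))$ operations.
\end{proof}

\section{Conclusion and Outlook} \label{sec:5}

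The subtraction-free cost of higher derivatives of a dense chain is governed by the widths together with their prefix and suffix minima. One schedule attains this cost up to a constant factor at every fixed order. Bracketings do not, already for Hessians of three layers.

Two leading constants remain undetermined. For an interior narrowest layer with $m'<2m$, our bounds differ by the factor $\theta\le2$. For symmetric Hessians and arbitrary widths, Theorem~\ref{t:sum} applies, but the leading constant of the single block $\BT$ is open. We have not optimized the constant in the error term of Theorem~\ref{t:sum}, and the one given by the proof is large. Sparse and matrix-free elemental derivatives are not covered by our lower bounds. They are the natural next cases for AD software.

\appendix

\section{Complexity Analysis} \label{a1}

\subsection{Weights and spines}

Set all elemental derivatives of orders $2,\ldots,d-1$ to zero. This does not increase the cost of a program. Now $F^{(d)}$ is given by Equation~(\ref{hess}) with $F_j^{(d)}$ in place of $F''_j$ and with $d$ right factors.

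Layer $i$ consists of the {\em vertices} $(i,1),\ldots,(i,n_i)$. The entry $[F'_i]_{ba}$ is an {\em edge} from $(i-1,a)$ to $(i,b)$. An entry $[F_j^{(d)}]_{\gamma a_1\ldots a_d}$ is a {\em center} with output vertex $(j,\gamma)$ and input vertices $(j-1,a_s)$. A monomial of $F^{(d)}$ is the product of one center, an {\em upper leg} and $d$ {\em lower legs}. The upper leg is a path from the output vertex to layer $q$. The lower legs are paths from layer $0$ to the input vertices.

The {\em weight} of an edge or center is an integer vector indexed by the vertices. It is the unit vector of the output vertex minus the unit vectors of the input vertices. The weight of a monomial is the sum of the weights of its factors. Weights telescope along paths, so all monomials of one entry of $F^{(d)}$ have the same weight.

We may assume that each intermediate value of a program is nonzero and contributes to an output. The next lemma adapts the parse tree argument of \cite{JS}.

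\begin{lemma} \label{l:spine}
\begin{enumerate}
\item All monomials of an intermediate value have the same weight and the same number, zero or one, of centers. Thus an active multiplication $g$ has one operand with a center and one without. We denote their weights by $\omega_1(g)$ and $\omega_2(g)$, respectively.
\item Every monomial $t$ of an output has a {\em spine}. This is a sequence of distinct active multiplications $g_1,\ldots,g_s$, with monomials $u_{r-1}$ and $v_r\ne1$ of the two operands of $g_r$, such that $u_0$ is the center of $t$, $u_r=u_{r-1}v_r$ and $u_s=t$.
\item If the factor $u_{r-1}$ or $v_r$ of $t$ is replaced by another monomial of the same operand of $g_r$, the result is a monomial of the same output.
\end{enumerate}
\end{lemma}
\begin{proof}
Follow a path from a value $f$ to an output. At each multiplication on it, choose a monomial of the other operand, and let $w$ be the product of these choices. Nothing cancels, so $w$ times any monomial of $f$ occurs in that output. This proves the first claim.

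For the second claim, trace $t$ backward from its output. At an addition, enter an operand that contains the current monomial. At a multiplication, split the current monomial into monomials of the operands and follow the one with the center. A nonempty product of edges has nonzero weight. A nonconstant operand without center therefore has no constant term, and $v_r\ne1$. The third claim is the first argument applied to the traced path.
\end{proof}

\subsection{The lower bound in Theorem~\ref{t:all}}

It suffices to treat the symmetric convention, since a plain program also works on symmetric input. We list four families of monomials and select one multiplication from the spine of each member. Within a family, the weights of the selected multiplication determine the member. The size of each family is thus a lower bound on the cost. A leg {\em follows} $c$ in a range of layers if its vertices there are of the form $(i,c)$. The highest and lowest vertices of a weight are those of its support.

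\begin{enumerate}
\item Choose $j$, a center from $F_j^{(d)}$ and $c\le\min(\lambda_j,\mu_{j-1})$. All legs follow $c$ outside layers $j-1$ and $j$. Select $g_1$. Then $\omega_1$ gives $j$ and the center. The highest or the lowest vertex of $\omega_2$ lies outside layers $j-1$ and $j$ and gives $c$.

\item Choose $0<i<q$, a multiset of $d$ input vertices in layer $i$, $c\le\lambda_i$ and $c'\le\mu_i$. The center is from $F_{i+1}^{(d)}$. The upper leg follows $c$ above layer $i$, and all lower legs follow $c'$ below layer $i$. Select the first $g_r$ for which $v_r$ contains an edge of a lower leg. The lowest layer of $\omega_1$ gives $i$ and the multiset, and its highest vertex gives $c$. The lowest vertex of $\omega_2$ gives $c'$.

\item Choose $0<i<q$, an output vertex $(i,\gamma)$, $c\le\lambda_i$ and a multiset of numbers $c_1,\ldots,c_d\le\mu_i$. The center is from $F_i^{(d)}$. The upper leg follows $c$ above layer $i$, and the lower legs follow $c_1,\ldots,c_d$ below layer $i$. Select the first $g_r$ for which $v_r$ contains an edge of the upper leg. The highest vertex of $\omega_1$ is $(i,\gamma)$. For each $c'$, the sum of $\omega_1$ over the vertices $(k,c')$ with $k<i$ is minus the multiplicity of $c'$ in the multiset. The highest vertex of $\omega_2$ gives $c$.

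\item Choose a multiset of $d$ input vertices in layer $0$, $c\le m$ and a vertex $(q,\delta)$. The center is from $F_1^{(d)}$. The upper leg follows $c$ in layers $1,\ldots,q-1$ and ends in $(q,\delta)$. Select the $g_r$ for which $v_r$ contains its last edge. Then $\omega_1$ gives the multiset and $c$, and $\omega_2$ gives $\delta$.
\end{enumerate}

A set of size $n$ has at least $n^d/d!$ multisets of size $d$. Hence $d!\opt_d$ is at least each of
$$
\sum_jn_jn_{j-1}^d\min(\lambda_j,\mu_{j-1}),\quad \sum_i\lambda_in_i^d\mu_i,\quad \sum_i\lambda_in_i\mu_i^d,\quad mn_qn_0^d\;.
$$
Since $(n+\mu)^{d-1}\le2^{d-2}(n^{d-1}+\mu^{d-1})$, we obtain $\Phi_d\le(2+2^{d-1})\,d!\opt_d$. \qed

\subsection{Proof of Theorem~\ref{t:sum}} \label{a:sum}

The schedule proves the first inequality. For the second, fix a program for $F''$. For each block we define a random substitution, its {\em probe}, that turns this program into a program for the block. We then bound the expected number of probes in which a given active multiplication is still needed.

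\paragraph*{Probes} A probe {\em keeps} one elemental Hessian and one or two elemental Jacobians.
\begin{itemize}
\item The probe for a block of step $j$ keeps $F''_j$. It keeps $F'_{j+1}$ if the block has a left factor, and $F'_{j-1}$ if it has a right factor. We call it a {\em sweep probe}.
\item The probe for the junction block $\BL$ keeps $F''_1$ and $F'_q$. The probe for the junction block $\BR$ keeps $F''_q$ and $F'_1$.
\end{itemize}
Cut the sequence of layers between $i-1$ and $i$ whenever a derivative of $F_i$ is kept. This gives at most four intervals. Let $w_I$ be the smallest width in the interval $I$. For each $i\in I$ choose, independently and uniformly, an injection $\pi_i:\{1,\ldots,w_I\}\to\{1,\ldots,n_i\}$. For each label $c\le w_I$ the vertices $(i,\pi_i(c))$, $i\in I$, form a path, called a {\em track}. Tracks are vertex-disjoint.

Set the edges of the tracks to one. An entry of a kept derivative remains an indeterminate if all its vertices lie on tracks. Set all other entries to zero. The entries of $F''$ whose vertices lie on tracks now form a block, and its dimensions are the numbers $w_I$. For a sweep probe these are the dimensions in Equation~(\ref{sizes}). For a junction probe they are $n_0,m,n_q$. So every outcome yields a program for the intended block.

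Let $g$ be an active multiplication. Say that $g$ {\em survives} an outcome if its operands have monomials $u$ and $v$ with the following properties: $u$ contains a center, $v$ contains a kept edge, and $uv$ divides an output monomial $t$ that is not set to zero. Every active multiplication that contributes to an output after the substitution survives. Hence
$$
\sum_\B\act(\B)\le\sum_g\sum_\B\Pr[g\text{ survives the probe for }\B]\;.
$$
It remains to bound the inner sum by $\theta+O(1/m')$ for each $g$.

Let $V$ be the union of the supports of $\omega_1(g)$ and $\omega_2(g)$. This set depends on $g$ only. If $g$ survives, then $V$ consists of vertices of $t$. These lie on at most two tracks in each interval. Call the survival {\em clean} if no track contains two vertices of $V$.

\paragraph*{Survival that is not clean} Let $r=|V|$. If $g$ survives a probe of step $j$, then $v$ has an edge from $F'_{j-1}$ or $F'_{j+1}$ and none from $F'_j$. So $V$ meets layer $j-1$ or $j$. There are thus at most $4r+2$ probes that $g$ can survive.

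Fix one of them. The tracks partition $V$ into $s\le8$ classes, at most two per interval, and $s<r$ if the survival is not clean. There are at most $2^r$ such partitions. Fix one partition, and choose a label for each class in one of $w_I$ ways. Each layer contains at most two vertices of $V$. So the probability that all vertices receive the chosen labels is at most $\prod_{(i,a)\in V}2/n_i$.

The vertices of a class lie in different layers. In each class, use one vertex to cancel the factor $w_I$, namely the vertex in layer $p$ if there is one. The other $r-s$ vertices lie in layers of width at least $m'$. The partition therefore occurs with probability at most $2^r(m')^{s-r}$. Altogether, survival that is not clean contributes at most
$$
(4r+2)\,4^r\,(m')^{-\max(1,\,r-8)}\;.
$$
For $m'\ge5$ this is $O(1/m')$, uniformly in $r$.

\paragraph*{Clean survival of sweep probes} We show that there is at most one sweep probe that $g$ can survive cleanly. Suppose it does so for a probe of step $j$.

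View $v$ as an integer flow in an acyclic graph. It decomposes into paths that start where $\omega_2(g)$ is negative and end where it is positive. A path without a kept edge would have both ends on one track, so every path contains a kept edge. No path contains an edge from $F'_j$. Hence each path is either an {\em upper path}, which starts in layer $j$, or a {\em lower path}, which ends in layer $j-1$. Upper paths occur only if the block has a left factor, and lower paths only if it has a right factor.

Let $z\ge j$ be the highest layer of $\omega_1(g)$. If $v$ has an upper path, then $z=j$. For otherwise $u$ contains an edge of the upper leg beyond that path. The end of the path and the highest vertex of $u$ would then be two vertices of $V$ on one track.

The number of edges of $v$ from $F'_i$ is the sum of $\omega_2(g)$ over the layers $i,\ldots,q$. Like $z$, it depends on $g$ only. If $v$ has an edge from some $F'_i$ with $i\le z$, then $j-1$ is the largest such $i$. Otherwise $j=z$. So $g$ determines $j$. If step $j$ has two blocks, then $v$ has an edge from $F'_{j-1}$ in the case of $\BR$ and none in the case of $\BL$. So $g$ determines the block.

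\paragraph*{Junction probes} If $p\in\{0,q\}$, there is no junction, and clean survival contributes at most one. Let $0<p<q$. Survival of the probe for the junction block $\BL$ requires an edge from $F'_q$ in $v$. Survival of the probe for the junction block $\BR$ excludes such an edge. So $g$ can survive at most one junction probe. Clean survival thus contributes at most one, unless $g$ can survive cleanly both a junction probe and a sweep probe, say of step $j$. We claim that in this case each of the two probabilities is at most $m/m'$.

Survival of a junction probe implies that $V$ meets both layer $0$ and layer $q$. In the sweep probe, layer $p$ shares an interval with layer $q$ if $j\le p$, and with layer $0$ if $j>p$. This interval has $m$ tracks. They contain a given vertex of that end layer with probability at most $m/m'$. This bounds the probability for the sweep probe.

If the junction block is $\BL$, then $v$ has an edge from $F'_q$. In the sweep probe this edge lies on an upper path. Hence $V$ meets layer $j$, where $0<j<q$. Moreover $j\ne p$, because step $p$ has no left factor. If the junction block is $\BR$, then $v$ has an edge from $F'_1$, which lies on a lower path. Hence $V$ meets layer $j-1$, where $0<j-1<q$. Moreover $j-1\ne p$, because step $p+1$ has no right factor. In both cases $V$ has a vertex in an interior layer other than $p$. In the junction probe this vertex must lie on one of $m$ tracks, which has probability at most $m/m'$.

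Clean survival therefore contributes at most $\max(1,2m/m')=\theta$. \qed

\subsection{The upper bound in Theorem~\ref{t:gap}}

Let $a=(N/m)^{1/3}$. By Theorem~\ref{t:all} it suffices to find a bracketing of cost $O(a\Phi_2)$. We use Equation~(\ref{join}) throughout.

Bracket $F_{[q,p)}$ from the right, which costs $O(mh_j)$ for each factor $F_j$. The final join with $F_{[p,0)}$ costs $O(mn_qn_0^2)$. To bracket $F_{[p,0)}$, mark the layers $i\le p$ with $n_i\le\mu_i$. These include $0$ and $p$. Let $k<k'$ be consecutive marked layers, so that $\mu_j=n_k$ for $k<j\le k'$. We extend $F_{[p,k')}$ to $F_{[p,k)}$ in one of two ways.

If $n_k\le am$, bracket $F_{[k',k)}$ from the right. Factor $F_j$ costs $O(n_kh_j)=O(amh_j)$. For $k'<p$, the join with $F_{[p,k')}$ costs $O(mn_{k'}\mu_{k'}(n_{k'}+\mu_{k'}))$, which is of the order of a term of $\Phi_2$.

If $n_k>am$, append $F_{k'},\ldots,F_{k+1}$ one at a time. Factor $F_j$ with $j<p$ costs $O(mh_j+mn_j^2n_{j-1})$. Since $n_j/\mu_j\le N/(am)=a^2$,
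$$
mn_j^2n_{j-1}=\sqrt{n_j/\mu_j}\,\sqrt{mh_j\cdot mn_j^2\mu_j}\le a\,(mh_j+mn_j^2\mu_j)\;.
$$
Both summands in parentheses are bounded by terms of $\Phi_2$ with index $j$. Every term of $\Phi_2$ has been used a bounded number of times. \qed

\section{Implementation of the Blocks} \label{a2}

We prove Lemma~\ref{l:blocks}. A block is a chain with a single nonzero elemental Hessian, so Lemma~\ref{l:spine} applies to it. We fix one spine for each monomial of each output.

\paragraph*{The block $\BL$} The spine of $B_{\delta\gamma}H_{\gamma ab}$ is a single multiplication. Its weights determine $\delta$, $\gamma$ and $\{a,b\}$. In the plain convention, Lemma~\ref{l:spine}(3) determines the order of $a$ and $b$ as well. So each monomial needs its own multiplication, and the ordinary matrix product attains this count.

\paragraph*{Plain blocks $\BR$ and $\BT$} Successive contractions attain the price. We prove the lower bound for $\BT$ with all dimensions at least two. For $\BR$, omit the edge $B_{\delta\gamma}$ and the index $\delta$. Then only $n,k\ge2$ is needed. For $\min(n,k)=1$ the lower bound is vacuous.

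Call $t=B_{\delta\gamma}H_{\gamma ab}A_{ai}A_{bl}$ {\em generic} if $a\ne b$ and $i\ne l$. Such a monomial occurs only in the output $(\delta,i,l)$. Out of $M=xyn^2k^2$ index tuples, $M(1-1/n)(1-1/k)$ are generic. Each of the three edges of $t$ has an {\em inner} index, shared with $H$, and an {\em outer} index. The {\em record} of a multiplication $g_r$ on the spine of $t$ lists, for each of the three edges in order,
\begin{itemize}
\item its outer index if the edge is in $u_{r-1}$,
\item both indices if the edge is in $v_r$,
\item its inner index otherwise.
\end{itemize}

All generic monomials whose spines contain a given multiplication $g$ give it the same record. Indeed, $\omega_1(g)$ and $\omega_2(g)$ leave only two ambiguities. First, the two negative vertices of $\omega_1(g)$ could be assigned to the lower legs in the opposite order. Second, if $v_r$ contains both lower edges, their inner and outer indices could be paired the other way. In the first case substitute the other monomial's factor for $u_{r-1}$, and in the second case for $v_r$. The result is a generic monomial of the output $(\delta,l,i)$. This contradicts Lemma~\ref{l:spine}(3).

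Let $\rho(g)$ be the product of the ranges of the indices in the record. Then $g$ lies on at most $M/\rho(g)$ generic spines. The number of active multiplications is therefore at least
$$
\frac1M\sum_{t\text{ generic}}\;\sum_{g\text{ on the spine of }t}\rho(g)\;.
$$
If each $v_r$ is a single edge, the inner sum is the cost of an order of contractions. It is then at least the price. If some $v_r$ has several edges, split this step into two. The first new record omits an outer index, and the second omits an inner index. Each new step thus contributes at most $\rho(g_r)/2$, and the sum does not increase. So the inner sum is always at least the price, as required.

\paragraph*{The symmetric block $\BR$} The weight $\omega_1$ assigns each active multiplication to one slice $\gamma$ of $H$. It suffices to treat one slice, that is, the matrix $A^THA$ with symmetric $H\in\R^{n\times n}$. We give upper and lower bounds of the form $\sigma(n,k)\pm O((n+k)^2)$. Since $\sigma(n,k)\ge\max(n,k)^2\min(n,k)/2$, they prove the claim.

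For the upper bound we restrict the ranges of summation. Devices of this kind are known from integral transformations in quantum chemistry \cite{SvL}, and we claim no novelty for this step. Let $\chi(r,s)$ be $1$, $\frac12$ or $0$ according to whether $r<s$, $r=s$ or $r>s$. Put $c_{al}\equiv\max(2a,2l-1)$ and compute
$$
W_{al}=\sum_b\chi(2b,c_{al})\,H_{ab}A_{bl},\qquad Y_{il}=\sum_a\chi(2i-1,c_{al})\,A_{ai}W_{al}\;.
$$
Since $2b\ne2i-1$, the term $H_{ab}A_{ai}A_{bl}$ enters $Y_{il}$ with coefficient $\chi(c_{bi},c_{al})$. By symmetry of $H$ it enters $Y_{li}$ with coefficient $\chi(c_{al},c_{bi})$. These add up to one, so $A^THA=Y+Y^T$. The cost is at most
$$
\sum_{a=1}^n\sum_{l=1}^k\bigl(\min(n,\max(a,l))+\min(k,\max(a,l))\bigr)=\sigma(n,k)+O(nk)\;.
$$

For the lower bound, consider multiplications whose weight $\omega_2$ is that of an edge $A_{ai}$. Such a multiplication has {\em type} $P(a,i;b)$ if $\omega_1$ is the weight of $H_{ab}$ with $b\ne a$. It has type $Q(a,i;l)$ if $\omega_1$ is the weight of $H_{ab}A_{bl}$ with $l\ne i$, which does not depend on $b$. There are $nk(n+k-2)$ types. A type is {\em missing} if it does not occur in the program.

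The spine of a generic monomial $H_{ab}A_{ai}A_{bl}$ consists of
\begin{enumerate}
\item types $P(a,i;b)$ and $Q(b,l;i)$, or
\item types $P(b,l;a)$ and $Q(a,i;l)$, or
\item one multiplication by a product of two edges.
\end{enumerate}
Let $K$ be the number of multiplications of the third kind. By their weights, each of them serves at most two generic monomials. A {\em conflict} is a pair of missing types, one from the first and one from the second alternative for the same generic monomial. A monomial with a conflict uses the third alternative and has at most four conflicts. So there are at most $8K$ conflicts.

The conflicts fall into groups, each with two {\em sides} of missing types:
\begin{itemize}
\item for each $\{a,b\}$, the missing types $P(a,\cdot\,;b)$ and the missing types $P(b,\cdot\,;a)$;
\item for each $\{i,l\}$, the missing types $Q(\cdot,i;l)$ and the missing types $Q(\cdot,l;i)$;
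\item for each $(a,i)$, the missing types $P(a,i;\cdot)$ and the missing types $Q(a,i;\cdot)$.
\end{itemize}
A type on one side conflicts with all but at most one type on the other side. If the smaller side of a group has $s$ elements, the group therefore contains at least $s(s-1)$ conflicts. There are at most $(n+k)^2/2$ groups, and $s\le s(s-1)/8+3$. So the smaller sides contain at most $K+\frac32(n+k)^2$ types in total. Declare all of these types present. The number of present types now exceeds the number of active multiplications by at most $\frac32(n+k)^2$, and every group has an empty side.

Draw an arc from $a$ to $b$ if some type $P(a,\cdot\,;b)$ is still missing, and let $D_a$ be the outdegree of $a$. Define $E_i$ in the same way from the types $Q(\cdot,i;l)$. By the third kind of group, at most $\max(D_a,E_i)$ types with edge $A_{ai}$ are missing. By the first kind, no two indices are joined by arcs in both directions. The $r$ largest of the $D_a$ hence sum to at most $(n-1)+\cdots+(n-r)$ for every $r$. By the Tomi\'c--Weyl inequality for weak majorization \cite{MOA}, this implies
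$$
\sum_a\varphi(D_a)\le\sum_{a=0}^{n-1}\varphi(a)
$$
for every convex nondecreasing $\varphi:\R\to\R$. The second kind of group gives the corresponding inequality for the $E_i$. Applying both, we find that at most $\sum_{a=0}^{n-1}\sum_{i=0}^{k-1}\max(a,i)$ types are missing. This sum is symmetric in $n$ and $k$, and for $n\ge k$ it equals $kn(n-1)/2+(k^3-k)/6$. Subtracting it from $nk(n+k-2)$ shows that the program has at least $\sigma(n,k)-O((n+k)^2)$ active multiplications. \qed

\end{document}
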